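\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{hyperref}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{{\cal G}}
\newcommand{\C}{{\cal C}}
\newcommand{\E}{{\cal E}}
\newcommand{\M}{{\cal M}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Synchronization and chaos of identical Kuramoto oscillators:\\ a classification of all oriented graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
 Identical Kuramoto oscillators on an acyclic oriented graph or on an oriented cycle synchronize in frequency, whatever the weights.
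 We determine, for every finite oriented graph, whether some choice of signed weights destroys synchronization and whether some choice creates chaos.
 Acyclic graphs and cycles are the only oriented graphs that synchronize for all signed weights.
 If no edge leaves a cycle, the topological entropy is zero for all weights.
 If an edge leaves a cycle, the entropy is positive for an open set of weights with any prescribed signs, including purely attractive ones.
 If that cycle has an odd number of negative edges, chaos is also observable:
 for a set of weights of positive measure, a set of initial conditions of positive measure has a positive Lyapunov exponent.
 The main step is an analytical proof that four identical oscillators, joined by four sinusoidal couplings of very unequal strengths, one of them repulsive, have strange attractors.
\end{abstract}

\paragraph{Keywords.}
Kuramoto model, synchronization, oriented graphs, signed graphs, topological entropy, strange attractors.

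\paragraph{AMS subject classifications.}
34D06, 37D45, 34E17

\section{Introduction}
The Kuramoto model~\cite{Kur75,Dor14} is the usual setting in which to ask how the structure of a network constrains its collective dynamics.
When all natural frequencies are equal, they disappear in a rotating frame and the model reads
\begin{align}\label{eq:main}
 \dot{\theta}_i &= -\sum_{j=1}^n a_{ij}\sin(\theta_i-\theta_j)\, , & i &\in\{1,...,n\}\, .
\end{align}
For symmetric weights this is a gradient system.
All solutions come to rest, and the remaining question is which equilibria are stable, see for instance~\cite{Abd22}.

Without symmetry, convergence itself is in doubt.
For positive weights on a rooted graph, it holds when the initial angles lie in an open half circle~\cite{Sar09}.
Regions of synchronization and stable states are known for hierarchical networks~\cite{Ha14} and unidirectional rings~\cite{Rog04,Ha12},
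and rotating synchronous states on other directed graphs are studied in~\cite{Pou26,Sun26}.
In the other direction, Sarlette and Sepulchre~\cite{Sar09} obtain periodic and quasiperiodic motions by combining rings that rotate at different speeds.

Our starting point is the work of Delabays, Jacquod and D\"orfler~\cite{Del19} on \emph{oriented} graphs, in which no pair of vertices interacts in both directions.
They prove that~\eqref{eq:main} synchronizes almost globally on acyclic graphs and globally on cycles, for weights of any sign and magnitude.
They then assemble larger networks from these two blocks and find that synchronization may fail.
For two cycles joined by an edge, their evidence is only numerical.
This leaves two questions.
Which oriented graphs force synchronization, and how complicated can the dynamics be on the others?

We answer both questions for identical oscillators on all oriented graphs.
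The two families of~\cite{Del19} are the only ones that force synchronization.
Chaos is possible exactly when some edge leaves a cycle.
The smallest such graph is a triangle in which one vertex also watches a fourth oscillator.

Chaos has been found numerically in four Kuramoto oscillators with distinct natural frequencies~\cite{Pop05},
and in four identical phase oscillators whose coupling has higher harmonics~\cite{Bic11}.
System~\eqref{eq:main} has no frequency differences, higher harmonics or phase lags.
We know of no published proof of chaos in it.

Section~\ref{sec:order} treats the graphs in which no edge leaves a cycle.
Section~\ref{sec:triangle} contains the main work, the construction of strange attractors for four oscillators.
Its mechanism is a delayed loss of stability~\cite{Nei87}, whose duration depends sensitively on the state.
Related mechanisms give chaos in periodically forced oscillators~\cite{Ber97,Guc06},
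and as in~\cite{Guc06} we conclude with the theory of rank one attractors of Wang and Young~\cite{Wan08}.
Section~\ref{sec:general} transfers the result to larger graphs by making some edges very strong and the others very weak,
in the spirit of inheritance theorems for reaction networks~\cite{Ban18}.
The general theorems that we use are stated in Appendix~\ref{ap:tools}.

\subsection{Definitions}
We keep the conventions of~\cite{Del19}.
The finite graph $\G$ has an edge $(i,j)$ when $a_{ij}\neq0$.
Then $j$ is a \textit{child} of $i$, and $i$ is influenced by $j$.
The graph is \textit{oriented} if it has no self-loops and never contains both $(i,j)$ and $(j,i)$.
A choice of \textit{weights} on $\G$ is a nonzero real number for each edge, and a \textit{sign pattern} prescribes their signs.

Paths and cycles follow the direction of the edges and do not repeat vertices.
In an oriented graph, cycles have length at least three.
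A cycle is \textit{negative} if it has an odd number of negative edges.
An \textit{exit} of a cycle $\C$ is an edge from a vertex of $\C$ to a vertex outside $\C$.
A \textit{leading component} is a strongly connected component that no edge leaves.

We write $\Phi_t$ for the flow of~\eqref{eq:main} on $\mathbb{T}^n$, and \textit{entropy} means the topological entropy of $\Phi_1$.
A solution \textit{synchronizes} if $\dot\theta_i-\dot\theta_j\to0$ for all $i,j$.
The solution starting at $\bm\theta$ is \textit{chaotic} if it does not synchronize and
\begin{align}
 \liminf_{t\to\infty}\frac1t\log\|D\Phi_t(\bm\theta)\| &> 0\, .
\end{align}
The system has \textit{observable chaos} if the initial conditions of chaotic solutions have positive Lebesgue measure.

\subsection{The classification}
\begin{theorem}\label{thm:main}
 Consider the dynamical system~\eqref{eq:main} on an oriented graph $\G$.
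 Exactly one of the following cases occurs.

 (I) $\G$ is acyclic or is a single cycle.
 Then, for all weights, every solution synchronizes and the entropy is zero.

 (II) No cycle of $\G$ has an exit, and $\G$ is not as in (I).
 Then, for all weights, the entropy is zero and there is no observable chaos.
 Every sign pattern admits weights for which some solution does not synchronize.
 If the pattern has a negative cycle, it admits weights for which a nonempty open set of solutions does not synchronize.

 (III) Some cycle of $\G$ has an exit.
 Then every sign pattern admits a nonempty open set of weights with positive entropy.
 If some cycle with an exit is negative, the pattern admits a set of weights of positive Lebesgue measure with observable chaos.
\end{theorem}

Any given cycle can be made negative with a single repulsive edge.
Letting the signs vary therefore gives two exact criteria.

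\begin{corollary}
 An oriented graph synchronizes from almost all initial conditions for all signed weights if and only if it is acyclic or a single cycle.
 It has observable chaos for some signed weights if and only if one of its cycles has an exit.
\end{corollary}

\section{Networks whose cycles have no exit}\label{sec:order}
In this section $\G$ is oriented and no cycle has an exit.
Then a vertex $i$ on a cycle has exactly one child.
Indeed, a shortest cycle through $i$ contains only one child of $i$, so a second child would give an exit.
The cycles of $\G$ are thus disjoint leading components.
The other vertices can be ordered so that each one depends only on the cycles and on earlier vertices.

\subsection{Synchronization}
\begin{proposition}\label{prop:sync}
 The statements on synchronization in cases (I) and (II) of Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
 {\it Case (I).}
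 For a cycle this is~\cite[Theorem 3.1]{Del19}.
 For an acyclic graph, the induction of~\cite[Theorem 2.2]{Del19} applies to every initial condition, as follows.
 Suppose that the children of $i$ converge exponentially.
 Then
 \begin{align}
  \dot\theta_i &= -r\sin(\theta_i-\psi)+O(e^{-ct})
 \end{align}
 for some constants $r\geq0$, $\psi$ and $c>0$.
 If $r=0$, then $\theta_i$ converges exponentially.
 If $r>0$, then $\theta_i$ tends to $\psi$ or to $\psi+\pi$.
 The deviation $x$ from the limit is a bounded solution of $\dot x=b(t)x+O(e^{-ct})$ with $b(t)\to\mp r$, so it decays exponentially for either sign.
 By induction all angles converge, and all frequencies tend to zero.

 {\it Case (II).}
 There are a cycle $\C$, of length $L\geq3$, and a vertex $j$ outside $\C$.
 Give the edges of $\C$ weights of modulus one.
 Let $\beta=\pi/L$ if $\C$ is negative, and $\beta=2\pi/L$ otherwise.
 Along $\C$, set $\theta_{i+1}-\theta_i=\beta$ on positive edges and $\theta_{i+1}-\theta_i=\beta+\pi$ on negative ones.
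 These differences add up to a multiple of $2\pi$, and define a state of $\C$ that rotates at frequency $\sin\beta>0$.
 Choose the other weights so that $\sum_k|a_{jk}|<\sin\beta$.
 Then oscillator $j$ cannot approach this frequency.

 The eigenvalues at the rotating state of $\C$ are $\cos\beta\,(e^{2\pi{\rm i}k/L}-1)$, $0\leq k<L$.
 If $\C$ is negative, then $\cos\beta>0$, and this state is asymptotically stable up to a common rotation.
 No solution in which $\C$ starts near it synchronizes.
\end{proof}

\subsection{Absence of chaos}
\begin{proposition}\label{prop:zero}
 If no cycle of the oriented graph $\G$ has an exit, then for all weights the entropy is zero and there is no observable chaos.
\end{proposition}

\begin{proof}
 On a single cycle every solution approaches the set of synchronous states.
 Every ergodic measure is then carried by a synchronous solution, which is an equilibrium or a periodic orbit.
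 By the variational principle the entropy is zero.
 The same holds for the product of the flows of all the cycles of $\G$.

 Now add the other oscillators one at a time, in the order described above.
 Each step is an extension whose fibers are circles, mapped to each other by homeomorphisms.
 Given a fiber, choose an $\varepsilon$-net in each of its first $m$ images and pull these nets back.
 The resulting $O(m/\varepsilon)$ points cut the fiber into arcs whose first $m$ images all have length at most $2\varepsilon$.
 The entropy of each fiber is thus zero.
 By Theorem~\ref{thm:entropy}(i), the entropy of the whole network is zero.

 By Theorem~\ref{thm:entropy}(ii), $\int\|D\Phi_m\|\,d\bm\theta$ grows subexponentially in $m$.
 Markov's inequality and the Borel--Cantelli lemma give $\limsup_m m^{-1}\log\|D\Phi_m(\bm\theta)\|\leq0$ for almost every $\bm\theta$.
\end{proof}

\section{The pinned triangle}\label{sec:triangle}
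The \textit{pinned triangle} consists of the cycle $1\to2\to3\to1$ and the exit $1\to0$.
Oscillator $0$ does not move, and we set $\theta_0=0$, so that
\begin{align}\label{eq:paw}
 \dot\theta_1 &= -a_{10}\sin\theta_1+a_{12}\sin(\theta_2-\theta_1)\, , &
 \dot\theta_2 &= a_{23}\sin(\theta_3-\theta_2)\, , &
 \dot\theta_3 &= a_{31}\sin(\theta_1-\theta_3)\, .
\end{align}
We will show that suitable Poincar\'e maps of~\eqref{eq:paw} are arbitrarily close to
\begin{align}\label{eq:quad}
 F_A(X,W) &= (A-X^2+W,\,0)\, , & |X| &\leq4\, , & |W| &\leq\tfrac12\, , & 1 &\leq A\leq6\, .
\end{align}

\begin{definition}\label{def:henon}
 A family of vector fields on $\mathbb{T}^3$, parametrized by $A\in[1,6]$, is \emph{H\'enon-like} if it has a family of Poincar\'e maps, not necessarily first return maps,
 that are embeddings and that, in suitable coordinates, lie at $C^3$ distance less than $\eta$ from $F_A$, jointly in $(X,W,A)$.
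 Here $\eta$ is the constant of Theorem~\ref{thm:wy}.
\end{definition}

This property survives $C^3$-small perturbations of the family.
By Theorem~\ref{thm:wy}, a H\'enon-like family has a horseshoe at $A=6$.
For a set of $A$ of positive measure it has a strange attractor, in the sense of an ergodic SRB measure with a positive Lyapunov exponent and a basin of positive volume.

\begin{theorem}\label{thm:paw}
 There are $\Lambda>0$ and a smooth function $\delta=\delta(A)>0$ such that~\eqref{eq:paw}, with weights
 \begin{align}\label{eq:weights}
  a_{10} &= \frac{\Lambda}{2\delta}-\frac\delta4\, , & a_{12} &= \frac{\Lambda}{2\delta}+\frac\delta4\, , & a_{23} &= 1\, , & a_{31} &= -2\delta\, ,
 \end{align}
 is a H\'enon-like family.
 During each return, $\theta_1$ passes close to both $\pi/2$ and $-\pi/2$.
\end{theorem}

The motion is the following.
Oscillators $2$ and $3$ stay almost opposite to oscillator $0$, so the two forces on oscillator $1$ nearly cancel.
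Their resultant points up or down according to the side on which oscillator $2$ lies.
When oscillator $2$ changes side, oscillator $1$ is left in an unstable position, and falls only after a delay.
This delay depends logarithmically on the crossing speed of oscillator $2$, and it affects the next crossing speed.

\subsection{Rescaled equations and reference orbit}
Define $(y,v,\phi)$ by
\begin{align}
 \theta_1 &= \frac\pi2+\delta y-\phi\, , & \theta_2 &= \pi+2\delta y\, , & \theta_3 &= \pi+2\delta(y+v)\, .
\end{align}
With the weights~\eqref{eq:weights}, system~\eqref{eq:paw} becomes exactly
\begin{align}\label{eq:exact}
 \dot y &= \frac{\sin2\delta v}{2\delta}\, , &
 \dot v &= \cos(\phi+\delta y+2\delta v)-\dot y\, , &
 \dot\phi &= \Lambda\frac{\sin\delta y}{\delta}\sin\phi+\delta\Big(\dot y-\frac12\cos\delta y\cos\phi\Big)\, .
\end{align}
For $\xi=\tan(\phi/2)$, the last equation is
\begin{align}\label{eq:riccati}
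 \dot\xi &= \Lambda\frac{\sin\delta y}{\delta}\,\xi+\frac\delta2\Big(\dot y-\frac12\cos\delta y\Big)+\frac\delta2\Big(\dot y+\frac12\cos\delta y\Big)\xi^2\, .
\end{align}
We also use $U=\log\xi$, for which $\cos\phi=-\tanh U$.
The symmetry $\bm\theta\mapsto-\bm\theta$ acts as $\iota(y,v,\xi)=(-y,-v,1/\xi)$.

For large $\Lambda$ and small $\delta$, the angle $\phi$ is mostly near $0$ or $\pi$.
We therefore define a reference orbit by
\begin{align}
 \dot{\bar y} &= \bar v\, , & \dot{\bar v} &= -\sgn(t-\tau)-\bar v\, , & (\bar y,\bar v)(0) &= (0,\tfrac12)\, .
\end{align}
On $[0,\tau]$ it is given by $\bar v=1-\frac12e^{-t}$ and $\bar y=t-\frac12(1-e^{-t})$.
We choose the switching time $\tau$ so that
\begin{align}
 \bar v(\tau) &= v_*:=\sqrt{1-e/4}\in(0.5,\,0.6)\, ,
\end{align}
and we write $y_*=\bar y(\tau)$.

Before $\tau$, the quantity $\bar y+\bar v+\log(1-\bar v)$ is constant and equal to $\frac12-\log2$.
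After $\tau$, the quantity $\bar y+\bar v-\log(1+\bar v)$ is constant and equal to
$\frac12-\log2-\log(1-v_*^2)=\log2-\frac12$.
Hence the orbit reaches $(0,-\frac12)$ at some time $T$, and $\bar y>0$ on $(0,T)$.
We extend it from $[0,T]$ to all times by $(\bar y,\bar v)(t+T)=-(\bar y,\bar v)(t)$.
Let
\begin{align}
 \bar Y(t) &= \int_0^t\bar y\, , & \ell &= \int_0^\tau\bar y\, , & \ell' &= \int_\tau^T\bar y\, , &
 \kappa &= \frac{2v_*}{(1+v_*)y_*}\, , & \lambda &= \kappa\tau-1\, .
\end{align}
These constants satisfy
\begin{align}\label{eq:ineq}
 \ell' &> \ell\, , & 0 &< \lambda<1\, .
\end{align}
For the first inequality, $\bar v$ stays positive until time $\tau+\log(1+v_*)$.
This time exceeds $2\tau$, because $e^\tau=1/(2-2v_*)<1.25$.
Thus $\bar y$ increases on $[0,2\tau]$.
For the second, $\tau/2<y_*<v_*\tau$ gives $1<2/(1+v_*)<\kappa\tau<4v_*/(1+v_*)<2$.

From now on $\Lambda\to\infty$, and we take
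\begin{align}\label{eq:delta}
 \delta &= \pi^{-1/2}\Lambda^{3/2}e^{\mu-\Lambda\ell}\, ,
\end{align}
where $\mu$ is a bounded parameter.

\subsection{The return map}
We measure deviations from the reference orbit by
\begin{align}\label{eq:hat}
 y &= \bar y(t)+\hat y/\Lambda\, , & v &= \bar v(t)+\hat v/\Lambda\, , & U &= \Lambda\big(\bar Y(t)-\ell\big)+\hat U\, .
\end{align}
Fix $t_1\in(0,\tau)$.
At $t=t_1$, these formulas define fixed coordinates $(\hat y,\hat v,\hat U)$ on the state space.
In these coordinates, let $\Sigma$ be the plane of the points $\zeta(t_1;s,r)$, where
\begin{align}\label{eq:zeta}
 \zeta(t;s,r) &= \big(s(1-e^{-t}),\ se^{-t},\ r+s(t-1+e^{-t})\big)\, .
\end{align}
The number $s$ records the speed at the last zero of $y$, and $r$ records the size of $\xi$.

On bounded sets of these coordinates, the vector field divided by $\Lambda$ converges with all its derivatives to the constant vector
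$\bm e=(\bar v,\dot{\bar v},\bar y)(t_1)$.
This vector is transverse to $\Sigma$, since $\bar v e^{-t}-\dot{\bar v}(1-e^{-t})=\frac12e^{-t}$ on $[0,\tau)$.
Let $P_\Lambda$ be the map of $\Sigma$ that follows the flow for a time $T$, applies $\iota$, and returns to $\Sigma$ along the flow in a time $O(1/\Lambda)$.
Even iterates of $P_\Lambda$ are Poincar\'e maps of~\eqref{eq:paw}.

\begin{lemma}\label{lem:return}
 On every compact subset of $\{(s,r,\mu)\colon\lambda s-\kappa r>1\}$, the map $P_\Lambda$ is defined for large $\Lambda$, and is an embedding for each $\mu$.
 It converges, with all its derivatives in $(s,r,\mu)$, to
 \begin{align}\label{eq:limit}
  (s,r) &\longmapsto \big(s',\ \mu+\log(s'-1)\big)\, , & s' &= \lambda s-\kappa r\, .
 \end{align}
\end{lemma}

\begin{proof}
 We let $(s,r,\mu)$ range over a small complex neighborhood of the compact set, independent of $\Lambda$.
 Time stays real.
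 The solutions are holomorphic in these data, so uniform convergence will give convergence of the derivatives by Cauchy's estimates.
 The symbol $\E$ denotes terms bounded by $Ce^{-c\Lambda}$, uniformly in the data and in time, for some $C,c>0$.
 Fix $t_2\in(\tau,T)$ such that $\bar Y(t_2)<2\ell$.

 {\it Step 1: the fall of oscillator 1, $t_1\leq t\leq t_2$.}
 On this interval $|\bar Y-\ell|<\ell$.
 As long as $\hat U$ is bounded, both $\delta\xi$ and $\delta/\xi$ are therefore exponentially small.
 If also $|{\rm Im}\,\hat U|\leq1$ and $y,v$ are bounded, equations~\eqref{eq:exact} and~\eqref{eq:riccati} give
 \begin{align}\label{eq:step1}
  \dot{\hat U} &= \hat y+\E\, , & \dot{\hat y} &= \hat v+\E\, , & \dot{\hat v} &= -\hat v+f+\E\, ,
 \end{align}
 where
 \begin{align}\label{eq:f}
  f &= \Lambda\Big[\sgn(t-\tau)-\tanh\big(\Lambda(\bar Y-\ell)+\hat U\big)\Big]\, , & |f| &\leq C\Lambda e^{-c\Lambda|t-\tau|}\, .
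 \end{align}
 The bound holds because $\bar y$ has a positive lower bound on $[t_1,t_2]$.

 We compare with the solution of~\eqref{eq:step1} with $f=\E=0$ that equals $\zeta(t;s,r)$ for $t<\tau$,
 and whose component $\hat v$ jumps by $-2\hat U(\tau)/y_*$ at time $\tau$.
 If the complex neighborhood is small, its third component has imaginary part of modulus at most $1/2$.
 Consider the maximal time interval on which the true $\hat U$ stays within $1/2$ of this component, and $(y,v)$ stays within $1$ of $(\bar y,\bar v)$.
 There~\eqref{eq:f} gives $\int|f|\leq C$.
 Hence $\hat v$ and $\hat y$ are bounded, and $\hat y$ and $\hat U$ are uniformly Lipschitz.

 For $|t-\tau|\geq\Lambda^{-1/2}$, the term $f$ tends to zero uniformly.
 Across the remaining window, $\hat y$ and $\hat U$ change by $o(1)$.
 By the substitution $z=\Lambda y_*(t-\tau)$ and dominated convergence, $\hat v$ changes by
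 \begin{align}
  \frac1{y_*}\int_{-\infty}^{\infty}\Big[\sgn z-\tanh\big(z+\hat U(\tau)\big)\Big]dz+o(1) &= -\frac{2\hat U(\tau)}{y_*}+o(1)\, .
 \end{align}
 So $\hat U$ stays within $o(1)$ of the comparison solution, and the maximal interval is all of $[t_1,t_2]$.
 At time $t_2$, all three components converge to those of the comparison solution.

 {\it Step 2: the next crossing speed.}
 We now apply $\iota$ and shift time by $-T$, so that $t$ runs over $[t_2-T,t_1]$.
 On this interval $\bar v=1-\frac12e^{-t}$, and $\bar Y$ decreases until $t=0$ and then increases.
 At the initial time, Step~1 gives
 \begin{align}\label{eq:entry}
  \xi &= \E\, , & \xi e^{-\Lambda\bar Y} &= O(e^{-\Lambda\ell'})\, .
 \end{align}
 As long as $|\xi|\leq e^{-c_0\Lambda}$, for a small fixed $c_0>0$, we have $\cos\phi=1+\E$.
 Then $(\hat y,\hat v)$ solves the linear equations in~\eqref{eq:step1} with $f=0$, and
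 \begin{align}\label{eq:step2}
  \hat y &= h\bar v+\sigma(1-e^{-t})+\E\, , & \hat v &= h\dot{\bar v}+\sigma e^{-t}+\E\, .
 \end{align}
 The numbers $h$ and $\sigma$ are fixed by the values at the initial time, and converge to linear functions of $(s,r)$.

 From~\eqref{eq:step2}, $\sigma=-\hat y+\hat v\,\bar v/(1-\bar v)+\E$.
 Before $\iota$ is applied, this expression reads $\hat y+\hat v\,\bar v/(1+\bar v)$.
 It is constant along the comparison solution after the jump, where it equals
 \begin{align}
  s(1-e^{-\tau})+\frac{v_*}{1+v_*}\Big[se^{-\tau}-\frac2{y_*}\big(r+s(\tau-1+e^{-\tau})\big)\Big] &= \lambda s-\kappa r\, .
 \end{align}
 Here we used $e^{-\tau}=2-2v_*$ and $\tau-1+e^{-\tau}=2y_*-\tau$.
 Thus $\sigma\to s'$.

 {\it Step 3: the passage through $y=0$.}
 Under the same bound on $\xi$, equation~\eqref{eq:riccati} is
 \begin{align}\label{eq:lin}
  \dot\xi &= (\Lambda\bar y+\hat y+\E)\,\xi+\frac\delta2\Big(\bar v-\frac12+\frac{\hat v}{\Lambda}+\E\Big)\, .
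 \end{align}
 Variation of constants gives $|\xi(t)|\leq C(|\xi(t_2-T)|+|\delta|)$ for $t\leq0$.
 By~\eqref{eq:entry} and $\ell'>\ell$, it also gives $|\xi(t)|\leq C|\delta|e^{\Lambda\bar Y(t_1)}$ for $0\leq t\leq t_1$.
 Since $\bar Y(t_1)<\ell$, both bounds are exponentially small, at rates independent of $c_0$.
 For $c_0$ small, the assumed bound on $\xi$ therefore holds on the whole interval.

 Set $\hat Y=h\bar y+\sigma(t-1+e^{-t})$, which is a primitive of $\hat y$ up to $\E$.
 Integrating~\eqref{eq:lin},
 \begin{align}\label{eq:voc}
  \big(\xi e^{-\Lambda\bar Y-\hat Y}\big)(t_1) &=
  \frac\delta2\int_{t_2-T}^{t_1}\Big(\bar v-\frac12+\frac{h\dot{\bar v}+\sigma e^{-t}}{\Lambda}\Big)e^{-\hat Y}e^{-\Lambda\bar Y}dt+\delta\E+O(e^{-\Lambda\ell'})\, .
 \end{align}
 We evaluate the integral by Laplace's method.
 Near $t=0$,
 \begin{align}
  \bar Y &= \frac{t^2}4+\frac{t^3}{12}+O(t^4)\, , &
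  \Big(\bar v-\frac12\Big)e^{-\hat Y} &= \frac t2-\frac{1+h}4t^2+O(t^3)\, , &
  h\dot{\bar v}+\sigma e^{-t} &= \frac h2+\sigma+O(t)\, .
 \end{align}
 The weight $e^{-\Lambda t^2/4}$ has mass $\sqrt{4\pi/\Lambda}$, and normalized moments $2/\Lambda$ and $12/\Lambda^2$ of orders two and four.
 The integral is thus
 \begin{align}
  \sqrt{\frac{4\pi}{\Lambda}}\left[-\frac{1+h}4\cdot\frac2\Lambda-\frac\Lambda{24}\cdot\frac{12}{\Lambda^2}+\frac{h/2+\sigma}{\Lambda}+o\Big(\frac1\Lambda\Big)\right]
  &= 2\sqrt\pi\,\Lambda^{-3/2}\big(\sigma-1+o(1)\big)\, .
 \end{align}
 By~\eqref{eq:ineq} and~\eqref{eq:delta}, the right-hand side of~\eqref{eq:voc} equals $e^{\mu-\Lambda\ell}(s'-1+o(1))$.
 Together with~\eqref{eq:step2}, this shows that at time $t_1$
 \begin{align}\label{eq:end}
  (\hat y,\hat v,\hat U) &= \zeta\big(t_1;\,s',\,\mu+\log(s'-1)\big)+h\,\bm e+o(1)\, .
 \end{align}

 {\it Step 4: return to $\Sigma$.}
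 The convergence in~\eqref{eq:end} is uniform on the complex neighborhood, so it holds with all derivatives for real data.
 By the implicit function theorem, the projection onto $\Sigma$ along the flow converges smoothly to the linear projection along $\bm e$.
 This projection removes the term $h\bm e$ and gives~\eqref{eq:limit}.

 As a transition map between transverse sections, $P_\Lambda$ is a local diffeomorphism.
 Two points with the same image lie on one orbit, a time $O(1/\Lambda)$ apart.
 Over such a time the orbit crosses $\Sigma$ only once, so the two points coincide.
\end{proof}

For $s>1$, we change to the coordinates
\begin{align}
 u &= \frac\lambda\kappa(s-1)\, , & w &= \lambda\big(\mu+\log(s-1)-r\big)\, , & \varepsilon &= \lambda\Big(1+\frac{\lambda-1}\kappa-\log\frac\kappa\lambda-\mu\Big)\, .
\end{align}
The limit map~\eqref{eq:limit} becomes
\begin{align}\label{eq:Q}
 Q_\varepsilon(u,w) &= \big(g_\varepsilon(u)+w,\ 0\big)\, , & g_\varepsilon(u) &= \varepsilon+\lambda(u-1-\log u)\, ,
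\end{align}
on the domain where $u>0$ and $g_\varepsilon(u)+w>0$.
The function $g_\varepsilon$ has a nondegenerate minimum at $u=1$, with value $\varepsilon$.

\subsection{Reduction to the quadratic family}
For small $\varepsilon>0$, the critical point of $g_\varepsilon$ is sent close to zero, then far to the right, and then it descends.
We rescale around parameters at which it returns exactly, as is done near homoclinic tangencies~\cite{Pal93}.

\begin{lemma}\label{lem:renorm}
 For each large $N$ there are affine changes of $u$, $w$ and $\varepsilon$ into $X$, $W$ and $A$, such that the iterate $Q_\varepsilon^{N+2}$ is defined on the box in~\eqref{eq:quad}
 and converges there to $F_A$ in $C^3$ as $N\to\infty$.
\end{lemma}

\begin{proof}
 For $|\varepsilon|\leq1/2$, let $p_0=1$ and define $p_{k+1}=p_{k+1}(\varepsilon)>1$ by $g_\varepsilon(p_{k+1})=p_k$.
 Since $g_\varepsilon(u)\leq\frac12+\lambda(u-1)$ for $u\geq1$, we have $p_{k+1}-1\geq(p_k-\frac12)/\lambda$.
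 For $k\geq1$ it follows that
 \begin{align}
  p_k &\geq \max\{\tfrac32,\tfrac12\lambda^{-k}\}\, , & \lambda/3 &\leq g_\varepsilon'(p_k)<1\, .
 \end{align}
 The value $g_\varepsilon(\varepsilon)$ tends to infinity as $\varepsilon\to0^+$, and is less than one at $\varepsilon=1/2$.
 Hence some $\varepsilon_N\in(0,1/2)$ satisfies $g_{\varepsilon_N}(\varepsilon_N)=p_N(\varepsilon_N)$.
 This equation implies $\lambda\log(1/\varepsilon_N)\geq p_N-\frac12$, so $\varepsilon_N$ decays faster than any exponential in $N$.

 Consider $H(z,\varepsilon)=g_\varepsilon^{N+1}\big(\varepsilon_N(1+z)\big)$ for $|z|,|\varepsilon-\varepsilon_N|\leq c/N$, with $c$ a small constant.
 The first of the $N+1$ steps gives
 \begin{align}
  \varepsilon+\lambda\big(\varepsilon_N(1+z)-1-\log\varepsilon_N-\log(1+z)\big)\, ,
 \end{align}
 whose derivatives are bounded independently of $N$.
 Because $0<g_\varepsilon'<1$ on $(1,\infty)$, the remaining steps start within $1/4$ of $p_N,...,p_1$.
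 There the derivatives of $g_\varepsilon$ are uniformly bounded.
 The derivatives of $H$ of orders one to three are therefore at most $C^N$, for some constant $C$.
 Moreover,
 \begin{align}
  H(0,\varepsilon_N) &= 1\, , & D_N &:= -\partial_zH(0,\varepsilon_N)=\lambda(1-\varepsilon_N)\prod_{k=1}^Ng_{\varepsilon_N}'(p_k)\in[C^{-N},1]\, .
 \end{align}

 The scale $\rho=2\varepsilon_N/(\lambda D_N)$ also decays faster than any exponential.
 Set
 \begin{align}
  u &= 1+\rho X\, , & w &= -\frac\lambda2\rho^2W\, , & \varepsilon &= \varepsilon_N-\frac\lambda2\rho^2A\, .
 \end{align}
 Then $g_\varepsilon(u)+w=\varepsilon_N(1+z)$, with $z=(\rho/D_N)\big(X^2-A-W+O(\rho)\big)$ in $C^3$.
 After $N+2$ iterations the second coordinate is zero.
 By Taylor's formula and the chain rule, with a larger constant $C$, the first coordinate is
 \begin{align}
  \frac{H(z,\varepsilon)-1}{\rho} &= A-X^2+W+O(C^N\rho)
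 \end{align}
 in $C^3$.
 The error tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paw}]
 By Lemma~\ref{lem:renorm}, fix an even $N$ such that the rescaled map $Q_\varepsilon^{N+2}$ is within $\eta/2$ of $F_A$.
 This makes $\mu$ an affine function of $A$.
 The points at which $Q_\varepsilon$ is evaluated form a compact subset of its domain.
 By Lemma~\ref{lem:return}, for large $\Lambda$ the rescaled map $P_\Lambda^{N+2}$ is an embedding within $\eta$ of $F_A$.
 It is a Poincar\'e map of~\eqref{eq:paw} because $N+2$ is even.
 The function $\delta(A)$ is given by~\eqref{eq:delta}.
 Finally, $\phi$ is close to $0$ on the part of $\Sigma$ that we use, and close to $\pi$ on its mirror image.
 There $\theta_1$ is close to $\pi/2$ and to $-\pi/2$, respectively.
\end{proof}

\begin{remark}\label{rem:signs}
 Adding $\pi$ to one angle reverses the signs of all edges at that vertex.
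 On the pinned triangle, these changes of variables connect any two sign patterns for which the triangle has the same sign.
 Every pattern with a negative triangle thus admits a H\'enon-like family.
 Reversing time changes all four signs, and hence the sign of the triangle.
 Every other pattern, including the all-positive one, thus admits a family whose time reversal is H\'enon-like.
 Horseshoes are preserved by time reversal, whereas attractors are not.
\end{remark}

\section{Networks in which a cycle has an exit}\label{sec:general}
We now find the pinned triangle inside any graph of case (III).
Strange attractors of this type need not survive perturbation, so we transfer the whole family.
The argument allows reciprocal edges.

\begin{proposition}\label{prop:inherit}
 Let $\G$ be any finite directed graph without self-loops, in which a cycle $\C$ of length at least three has an exit.
 Fix a sign pattern.
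 Then a nonempty open set of weights with these signs has positive entropy.
 If $\C$ is negative, a set of such weights of positive measure has observable chaos.
\end{proposition}

\begin{proof}
 {\it Choice of a forest.}
 We first choose a vertex $0\notin\C$ in a leading component, and a path from $\C$ to $0$.
 If $\C$ lies in a leading component, the path is an exit of $\C$.
 Otherwise it is a shortest path from $\C$ to the union of the leading components.
 Call its first vertex $1$, and label the cycle $1\to2\to\cdots\to L\to1$.

 The \textit{roots} are the vertices $0,1,2,3$, together with one vertex in each leading component that does not contain $0$.
 For every other vertex $i$ we select a child $p(i)$.
 On $\C$ and on the chosen path, $p(i)$ is the next vertex.
 Elsewhere, $p(i)$ is the next vertex on a shortest path to the set formed by $\C$, the chosen path and the roots.
 Such a path exists because every vertex reaches a leading component.
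 The edges $(i,p(i))$ form a forest directed towards the roots.

 {\it Choice of weights.}
 Give the forest edges the weights $\pm M$, with the prescribed signs and $M$ large.
 On the first edge of the chosen path, and on the edges of $\C$ that start at $1$, $2$ and $3$, put the prescribed signs and the four moduli in~\eqref{eq:weights}.
 Put zero on all other edges.
 This defines a vector $\bm a(A)$.
 We use the weights $\bm a(A)+\bm b$, where $\bm b$ ranges over a nonempty open set ${\cal O}$ of small vectors that give every edge its prescribed sign.

 {\it The slow manifold.}
 The forest terms of~\eqref{eq:main} vanish on the torus $\M_0$ defined by
 $\theta_i=\theta_{p(i)}$ on positive forest edges and $\theta_i=\theta_{p(i)}+\pi$ on negative ones.
 This torus is parametrized by the angles of the roots.
 The linearization of the forest terms normal to $\M_0$ is triangular, with diagonal entries $-M$.
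 By Theorem~\ref{thm:fenichel}, for large $M$ there is an attracting invariant manifold $\M$ near $\M_0$.
 It is the largest invariant set near $\M_0$, so it is invariant under common rotations.

 On $\M$, consider $\bm\vartheta=(\theta_1-\theta_0,\theta_2-\theta_0,\theta_3-\theta_0)$,
 and let $\bm\psi$ collect the differences $\theta_j-\theta_0$ for the other roots $j$.
 Then
 \begin{align}\label{eq:reduced}
  \dot{\bm\vartheta} &= V(\bm\vartheta;A,\bm b,\bm\psi)\, .
 \end{align}
 As $M\to\infty$ and $\bm b\to0$, the field $V$ converges in $C^3$, jointly in $(\bm\vartheta,A)$ and uniformly in $\bm\psi$, to that of a pinned triangle.
 Its weights have the moduli in~\eqref{eq:weights}, and its triangle has the sign of $\C$.

 We claim that~\eqref{eq:reduced} is a closed system.
 Each leading component is an autonomous subsystem with its own slow manifold.
 By maximality of that manifold, it contains the projection of $\M$.
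 If $\C$ lies in the leading component of $0$, it follows that $V$ does not depend on $\bm\psi$.
 Otherwise each leading component contains exactly one root.
 The projection of $\M_0$ to such a component is a circle on which all angles agree modulo $\pi$.
 This circle consists of equilibria for all weights, so it is the slow manifold of the component.
 Hence $\bm\psi$ is constant along solutions in $\M$, which proves the claim.

 Fix $M$ large and ${\cal O}$ close to zero.
 By Theorem~\ref{thm:paw} and Remark~\ref{rem:signs}, for all $\bm b\in{\cal O}$ and all $\bm\psi$,
 the family $A\mapsto V$ is H\'enon-like if $\C$ is negative, and the family $A\mapsto-V$ is H\'enon-like otherwise.

 {\it Entropy.}
 At $A=6$, a Poincar\'e map of~\eqref{eq:reduced} has a horseshoe, with bounded return times.
 The flow of~\eqref{eq:reduced} then has positive entropy.
 It is a factor of the restriction of $\Phi_t$ to a compact invariant subset of $\M$.
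 Thus all weights in the open set $\bm a(6)+{\cal O}$ give positive entropy.

 {\it Observable chaos.}
 Suppose that $\C$ is negative.
 Let ${\cal Z}$ be the Borel set of all $(A,\bm b,\bm\psi,\bm\vartheta)$ for which the solution of~\eqref{eq:reduced}
 has a positive lower Lyapunov exponent and $\dot\vartheta_1\not\to0$.
 A solution that keeps returning to the section satisfies the second condition, because $\vartheta_1$ moves by almost $\pi$ during each return.
 By Theorem~\ref{thm:wy}(ii), the slice of ${\cal Z}$ at every fixed $(\bm b,\bm\psi)$ has positive measure.
 By Fubini's theorem, for a set of $(A,\bm b)$ of positive measure, the chaotic solutions in $\M$ have positive measure in $\M$.

 Let $\Pi$ be the projection onto $\M$ given by Theorem~\ref{thm:fenichel}.
 Since it is a submersion, the preimage of these points has positive measure in $\mathbb{T}^n$.
 A solution in this preimage approaches its projection, so it does not synchronize.
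 Differentiating $\Pi\circ\Phi_t=\Phi_t\circ\Pi$ shows that its derivative grows at least as fast, up to a constant, as the derivative along $\M$.
 It is therefore chaotic.
 Finally, the map $(A,\bm b)\mapsto\bm a(A)+\bm b$ pulls null sets back to null sets.
 The Borel set of weights with observable chaos thus has positive measure.
\end{proof}

Propositions~\ref{prop:sync}, \ref{prop:zero} and~\ref{prop:inherit} together prove Theorem~\ref{thm:main}.

\begin{remark}
 The composite networks of~\cite[sect.~4]{Del19} fall on the two sides of the criterion for chaos.
 An acyclic graph driven by leading cycles has zero entropy for all weights.
 Two cycles joined by an edge belong to case (III), whatever their lengths.
\end{remark}

\section{Conclusion}
We classified all oriented graphs by the behavior that identical Kuramoto oscillators can have on them.
Synchronization for all signed weights characterizes acyclic graphs and single cycles.
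Zero entropy for all weights characterizes the graphs in which no cycle has an exit.
On every other oriented graph, some positive weights produce a horseshoe, and some weights with a single repulsive edge produce observable chaos.

The weights in our construction have very different magnitudes, and we do not estimate how common chaos is among weights of comparable size.
For positive weights we obtain a chaotic invariant set, but not an attractor.
In particular, we have not determined which oriented graphs synchronize almost globally for all positive weights.
The classification for arbitrary natural frequencies, and its completion for graphs with reciprocal edges, are also left open.

\appendix
\section{Results from dynamical systems}\label{ap:tools}
We state the general results used above, in the form in which we need them.

\begin{theorem}[Perturbations of the quadratic family]\label{thm:wy}
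 There is $\eta>0$ such that every family of embeddings $R_A$ at $C^3$ distance less than $\eta$ from the family~\eqref{eq:quad} has the following properties.

 (i) $R_6$ has a horseshoe, conjugate to the full shift on two symbols.

 (ii) For a set of $A$ of positive measure, $R_A$ has an ergodic SRB measure with a positive Lyapunov exponent.
 A set of points of positive area is generic for this measure and has the same largest exponent.
\end{theorem}

Part (i) is the standard horseshoe construction~\cite{Pal93}.
The map $F_6$ stretches each of the rectangles $\pm[1,4]\times[-\frac12,\frac12]$ across both,
and expands the cone $|dW|\leq\frac12|dX|$ by a factor at least $3/2$ in the maximum norm.

The existence of the SRB measure in (ii) is the main theorem of Wang and Young~\cite{Wan08}, which builds on~\cite{Ben91,Mor93}.
We apply it on the rectangle $[-1.7,1.7]\times[-0.1,0.1]$ with $A\in[1.5,1.58]$.
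It requires a Misiurewicz parameter of the one-dimensional family, transversality in the parameter, and a nonzero derivative in $W$ at the critical point.
At the real root $A\approx1.5437$ of $A^3-2A^2+2A-2$, the third iterate of the critical point of $A-X^2$ is a repelling fixed point.
Transversality holds because this root is simple, and the derivative in $W$ equals one.
Since $R_A$ contracts area, the second exponent is negative.
The Pesin stable manifolds of typical points of an ergodic component then fill a set of positive area~\cite{Pug89},
and the Lyapunov exponents are constant along these manifolds~\cite{Rue79}.

\begin{theorem}[Fenichel~\cite{Fen79}]\label{thm:fenichel}
 Consider the smooth system $\dot{\bm\theta}=MY_0(\bm\theta)+Y_1(\bm\theta,q)$ on a torus, with a parameter $q$ in a compact set.
 Let $\M_0$ be a compact manifold without boundary of zeros of $Y_0$, whose normal eigenvalues have negative real parts, and fix $k\geq3$.
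 For large $M$, the largest invariant set in a fixed neighborhood of $\M_0$ is a $C^k$ manifold $\M$.
 It is a graph over $\M_0$, and it converges to $\M_0$ in $C^k$, jointly with $q$, as $M\to\infty$.
 There is a $C^1$ submersion $\Pi$ from a positively invariant neighborhood of $\M$ onto $\M$ that commutes with the flow,
 and each solution in this neighborhood approaches its projection exponentially.
\end{theorem}

\begin{theorem}[Bowen~\cite{Bow71}, Kozlovski~\cite{Koz98}]\label{thm:entropy}
 (i) Let $f$ and $g$ be continuous maps of compact metric spaces, and let $\pi$ be a continuous surjection with $\pi\circ f=g\circ\pi$.
 Then $h_{\rm top}(f)\leq h_{\rm top}(g)+\sup_x h_{\rm top}(f,\pi^{-1}(x))$.

 (ii) For a $C^\infty$ map $f$ of a compact manifold,
 $h_{\rm top}(f)=\lim_{m\to\infty}\frac1m\log\int\max_k\|\wedge^kDf^m(x)\|\,dx$.
\end{theorem}

\end{document}
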